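\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\FGW}{\texttt{FGW}}
\newcommand{\LFGW}{\texttt{linearFGW}}
\newcommand{\diam}{\texttt{diam}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gb}{\overline{\mathcal{G}}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\R}{\mathbb{R}}

\title{On the optimal relative error of the linear fused Gromov-Wasserstein distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately the \LFGW{} distance of Nguyen and Tsuda, computed from optimal transport plans to one reference graph, can approximate the fused Gromov-Wasserstein distance (\FGW). Their error bound is additive and does not shrink when the two graphs are close. Our results are threefold: 1) any $N$ graphs in general position have a reference, with unique optimal plans, such that $1\le\LFGW/\FGW\le O(1/\varepsilon)$ on all but an $\varepsilon$ fraction of the pairs, for every $\varepsilon$ at once, and so the ratio is $O(N^2)$ on all pairs, 2) both orders are optimal among all references and all transport plans, 3) with the barycenter as reference the ratio can be unbounded for three graphs, but the error obeys a sharp bound that vanishes with the distance between the two graphs. No constant depends on the sizes of the graphs or on the feature dimension.
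\end{abstract}

\section{Introduction}
Learning from molecules, proteins or social networks requires a way to compare graphs that carry node features. The \FGW{} distance \cite{fgw} does this by optimal transport (OT), at the price of one nonconvex problem for each pair of graphs. Nguyen and Tsuda \cite{nt} proposed to align every graph with a single reference $\Gb$ and to compare the resulting vectors. They called the outcome \LFGW, and their main guarantee \cite[Lemma 2]{nt} is
\begin{equation}\label{eq:old}
|\FGW_\alpha(\G_1,\G_2)-\LFGW_\alpha(\G_1,\G_2)|\le 4\min_{i=1,2}\FGW_\alpha(\G_i,\Gb)+2\diam_\alpha(\G_1)+2\diam_\alpha(\G_2).
\end{equation}
On this basis they recommended the barycenter of the data as the reference.

Two questions remain open after (\ref{eq:old}): 1) its right-hand side stays large as $\G_2$ approaches $\G_1$, so it does not tell us whether similar graphs receive similar vectors, 2) it does not tell us how much a well-chosen reference can achieve.

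We answer both. Write $F_{ij}$ and $L_{ij}$ for the \FGW{} and \LFGW{} values of two graphs in a data set of size $N$. Our contributions are the following.
\begin{enumerate}
\item The additive terms of (\ref{eq:old}) can be removed altogether. For data in general position we construct a reference with
\[
F_{ij}\le L_{ij}\le \frac{C_0}{\varepsilon}F_{ij}\qquad\text{for all but an $\varepsilon$ fraction of the pairs,}
\]
simultaneously for all $\varepsilon$, where $C_0$ is an absolute constant (Theorem \ref{thm:main}). The main step shows that every joint alignment of the data can be approximated by the unique optimal plans from some reference.
\item No reference and no choice of plans can improve the order $1/\varepsilon$, or the resulting worst-case order $N^2$, even after rescaling (Theorem \ref{thm:lower}).
\item For the barycenter, with no assumption on the data, $0\le L_{ij}-F_{ij}\le 2N\min\{r_i,r_j\}\sqrt{F_{ij}}$, where $r_i^2=\FGW_\alpha(\G_i,\Gb)$. The constant and the exponent are sharp (Theorems \ref{thm:bary} and \ref{thm:barysharp}). A variant that does not depend on $N$ holds for barycenters of any prescribed size (Theorem \ref{thm:fixed}).
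\end{enumerate}

Section 2 reviews earlier work. Section 3 states the error bounds, and Section 4 gives data sets on which they are tight. Section 5 lists open questions. All proofs are collected in the Appendix.

\section{Related Work}
\subsection{Optimal Transport Frameworks for Graphs}
The \FGW{} distance \cite{fgw} adds a feature cost to the Gromov-Wasserstein distance of M\'emoli \cite{memoli}. Beier et al.\ \cite{multi} related its barycenters to multi-marginal transport, and Beier and Beinert \cite{tangential} used barycenter iterations to approximate pairwise distances numerically. For linear transport costs, Li and Anantharam \cite{li} studied joint couplings that are nearly optimal for every pair of marginals. Their couplings need not come from optimal plans to a reference, which is the constraint we face.

\subsection{Linear Optimal Transport}
Linear OT originates with Wang et al.\ \cite{wang}. For a uniform reference on a convex body in $\R^d$ and compactly supported targets, the embedding is H\"older continuous \cite{mdc,dm}; a recent preprint gives the sharp exponent $1/3$ \cite{third}. The exponent improves to $1/2$ near a Lipschitz optimal map \cite{gigli}. These results concern Brenier maps and do not cover graphs. In spaces of nonnegative curvature, Le Gouic et al.\ \cite{hug} control the logarithm map at a barycenter under the hypothesis that geodesics can be extended. Our Theorem \ref{thm:bary} rests on the same mechanism, with the extension supplied by a leave-one-out mean.

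For graphs, the closest results besides (\ref{eq:old}) are the following. Beier et al.\ \cite{lgw} placed their linear Gromov-Wasserstein distance between the true distance and the sum of the two distances to the reference. Wilson et al.\ \cite{wilson} proved the decomposition (\ref{eq:pyth}) below. Nguyen et al.\ \cite{fgot} linearized a Bures-Wasserstein graph distance and bounded the error by twice the smaller distance to the reference. All these error bounds are additive.

\subsection{Tree Approximations of Metrics}
We use one external theorem, due to Abraham, Bartal and Neiman \cite[Theorem 2]{abn}. There is an absolute constant $C_1$ such that every connected weighted graph on $N$ vertices has a spanning tree with the following property: for each $\varepsilon\in(0,1)$, the tree distance is at most $C_1/\sqrt\varepsilon$ times the graph distance for all but $\varepsilon\binom N2$ pairs. The cycle shows that this is tight for trees \cite{abn}. Our lower bound also uses a cycle, but applies to embeddings that do not come from trees.

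\section{Proposed Error Bounds for Linear Fused Gromov-Wasserstein}
A measure graph $\G(\X,\A,\mu)$ has a finite node set $V$, features $\X:V\to\R^d$, a structure matrix $\A\in\R^{V\times V}$ and positive probability weights $\mu$. Fix $\alpha\in[0,1]$. The measure graphs on a given $(V,\mu)$ form a Euclidean space with
\[
\|\G\|^2=(1-\alpha)\sum_x\mu_x|\X(x)|^2+\alpha\sum_{x,y}\mu_x\mu_y\A(x,y)^2,
\]
where the unused component is discarded if $\alpha\in\{0,1\}$. The data set consists of $N\ge2$ graphs $\G_i(\X_i,\A_i,\mu_i)$ whose node sets $V_i$ have at most $m$ elements.

\subsection{\FGW: Comparing Graphs on a Common Node Set}
Let $\Omega$ be a finite probability space and let $\tau:\Omega\to V$ have law $\mu$. We write $\G^\tau$ for the graph on $\Omega$ with features $\X(\tau\omega)$ and structure $\A(\tau\omega,\tau\omega')$. The map $\G\mapsto\G^\tau$ is a linear isometry. The quadratic \FGW{} distance is
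\[
\FGW_\alpha(\G_1,\G_2)=\min_{\Omega,\tau_1,\tau_2}\|\G_1^{\tau_1}-\G_2^{\tau_2}\|^2 .
\]
The quantity minimized depends only on the joint law $\pi$ of $(\tau_1,\tau_2)$, and we call it the \emph{cost} of the plan $\pi$. Plans that share a marginal can be glued along it, so $\delta=\sqrt{\FGW_\alpha}$ satisfies the triangle inequality. A \emph{joint coupling} is a probability measure on $V_1\times\dots\times V_N$ with marginals $\mu_1,\dots,\mu_N$.

\subsection{\LFGW: The Error for an Arbitrary Reference}
\begin{defn}[Barycentric projection and \LFGW{} \cite{nt}]
Let $\pi$ be a plan from a reference $\Gb(\mathbf Z,\mathbf C,\sigma)$ to $\G$. The projection $\Phi_\pi(\G)$ is the graph on the nodes of $\Gb$, with weights $\sigma$, whose features and structure are
\[
\sum_x\frac{\pi_{k,x}}{\sigma_k}\X(x)\qquad\text{and}\qquad\sum_{x,y}\frac{\pi_{k,x}\pi_{l,y}}{\sigma_k\sigma_l}\A(x,y).
\]
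We write $\Phi(\G)$ when $\pi$ is optimal, and set $\LFGW_\alpha(\G_1,\G_2)=\|\Phi(\G_1)-\Phi(\G_2)\|^2$.
\end{defn}
This norm includes the weights $\sigma$, as the proofs in \cite{nt} do. If $(\kappa,\tau)$ has law $\pi$, then $\Phi_\pi(\G)^\kappa$ is a conditional expectation of $\G^\tau$, hence its orthogonal projection onto the graphs of the form $Y^\kappa$. So for every graph $Y$ on the weighted nodes of $\Gb$,
\begin{equation}\label{eq:pyth}
\|Y^\kappa-\G^\tau\|^2=\|Y-\Phi_\pi(\G)\|^2+v_\pi(\G),\qquad v_\pi(\G)=\|\G\|^2-\|\Phi_\pi(\G)\|^2\ge0 .
\end{equation}
Given optimal plans $\pi_i$ from $\Gb$ to $\G_i$, we abbreviate
\[
\Phi_i=\Phi_{\pi_i}(\G_i),\quad v_i=v_{\pi_i}(\G_i),\quad r_i=\delta(\Gb,\G_i),\quad \delta_{ij}=\delta(\G_i,\G_j),\quad F_{ij}=\delta_{ij}^2,\quad L_{ij}=\|\Phi_i-\Phi_j\|^2 .
\]
Let $\diam_\alpha(\G)=(1-\alpha)\max|\X(x)-\X(y)|^2+\alpha\max|\A(x,y)-\A(x',y')|^2$. The two coefficients are interchanged in \cite{nt}; we place them as in \FGW.

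\begin{lem}\label{lem:any}
For every reference, $-(v_i+v_j)\le L_{ij}-F_{ij}\le4r_ir_j$ and
\[
|L_{ij}-F_{ij}|\le\min\big\{2r_i^2+2r_j^2,\ \diam_\alpha(\G_i)+\diam_\alpha(\G_j)\big\}.
\]
\end{lem}
This elementary lemma implies (\ref{eq:old}). It also shows that (\ref{eq:old}) remains true without its first term, so that inequality cannot distinguish good references from bad ones.

\subsection{Selection of Reference Measure Graph}
Our construction needs a nondegeneracy condition on the data.
\begin{defn}[General position]\label{def:gp}
A symmetric matrix $\A$ on $V$ is \emph{admissible} if one of the following holds:
\begin{enumerate}
\item[(a)] it is the adjacency matrix of a simple graph and its rows are distinct;
\item[(b)] $\left(\begin{smallmatrix}\A&\mathbf 1\\ \mathbf 1^\top&0\end{smallmatrix}\right)$ is invertible, and for every nonempty $P\subset V$ and $x\notin P$ the vector $\A(x,P)\in\R^P$ lies outside the convex hull of $\{\A(p,P):p\in P\}$.
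\end{enumerate}
A data set is \emph{in general position} if every $\A_i$ is admissible, all its feature vectors are distinct, and
\[
\X_i(x)-\X_i(y)\ne\lambda\big(\X_j(x')-\X_j(y')\big)\qquad(i\ne j,\ x\ne y,\ x'\ne y')
\]
whenever $\lambda$ is a nonzero difference of two entries of $\A_i$ divided by a nonzero difference of two entries of $\A_j$.
\end{defn}
Condition (b) holds for almost every symmetric matrix, and for almost every one with zero diagonal. Indeed, the determinant is nonzero at $\A=\mathbf 1\mathbf 1^\top-I$, and $|P|$ points of $\R^P$ have a convex hull of measure zero. The condition on features excludes finitely many proper linear subspaces. Thus almost every data set of undirected weighted graphs is in general position. So is almost every choice of continuous attributes on simple graphs in which no two nodes have the same neighbours. The weights $\mu_i$ are unrestricted.

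\begin{lem}[Realization of joint couplings]\label{lem:real}
Let $0<\alpha<1$ and let the data set be in general position. There is a set $S_0\subset V_1\times\dots\times V_N$ of size $O(Nm^2)$ with the following property. For every joint coupling $\gamma$ whose support contains $S_0$, there is a reference with $|\operatorname{supp}\gamma|+O(Nm^2)$ nodes such that:
\begin{enumerate}
\item the optimal plan to each $\G_i$ is unique and is induced by a map $\tau_i$;
\item the joint law of $(\tau_1,\dots,\tau_N)$ is $\gamma$.
\end{enumerate}
\end{lem}
Uniqueness is the substance of the lemma. From the zero graph every plan is optimal, so any $\gamma$ could be obtained by breaking ties suitably. Here the reference alone determines the embedding.

For a spanning tree $T$ on $\{1,\dots,N\}$, let $\delta_T(i,j)$ be the sum of $\delta_{kl}$ over the edges $kl$ of the path from $i$ to $j$. Our main result follows.

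\begin{thm}\label{thm:main}
Let $0<\alpha<1$, let $\eta>0$ and let the data set be in general position. Each of the following is achieved by a reference with $O(Nm^2)$ nodes, from which the optimal plan to every $\G_i$ is unique, and for which $L_{ij}\ge F_{ij}$ for all pairs.
\begin{enumerate}
\item For any prescribed spanning tree $T$: $L_{ij}\le(1+\eta)\delta_T(i,j)^2$ for all pairs.
\item $L_{ij}\le(1+\eta)(N-1)^2F_{ij}$ for all pairs.
\item For every $\varepsilon\in(0,1)$ simultaneously, $L_{ij}\le(C_0/\varepsilon)F_{ij}$ for all but $\varepsilon\binom N2$ pairs, where $C_0$ is an absolute constant.
\end{enumerate}
\end{thm}
Integrating over $\varepsilon$ in the third claim shows that the distortion $\sqrt{L_{ij}/F_{ij}}$, averaged over the pairs, is at most $2\sqrt{C_0}$. Taking $\varepsilon=N^{-2}$ shows that the same reference has $L_{ij}\le C_0N^2F_{ij}$ for all pairs.

\subsection{The Barycenter as Reference}
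We now turn to the reference recommended in \cite{nt}. In this subsection the data set and $\alpha\in[0,1]$ are arbitrary, and ties among optimal plans may be broken in any way. A \emph{barycenter} minimizes $\sum_i\FGW_\alpha(\cdot,\G_i)$ over all measure graphs; one always exists.

\begin{thm}\label{thm:bary}
If $\Gb$ is a barycenter, then for all $i\ne j$
\begin{equation}\label{eq:bary}
0\le L_{ij}-F_{ij}\le N\big(\delta_{ij}-|r_i-r_j|\big)\big(r_i+r_j-\delta_{ij}\big)\le2N\min\{r_i,r_j\}\,\delta_{ij}.
\end{equation}
Moreover, the total error satisfies $\sum_{i<j}|L_{ij}-F_{ij}|\le\frac N2\sum_ir_i^2\le\sum_{i<j}F_{ij}$.
\end{thm}
The two brackets in (\ref{eq:bary}) are slacks in the triangle inequality for $\Gb,\G_i,\G_j$. The total bound comes from the familiar comparison of a barycenter with the data points themselves. Its factor $N$, which is missing from the summed inequality in \cite{nt}, is needed: repeating each graph $k$ times multiplies the total error by $k^2$ and $\sum_ir_i^2$ by $k$.

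In practice the size of the barycenter is fixed beforehand. The next result covers that case, as well as graphs outside the data set.

\begin{thm}\label{thm:fixed}
Let $\Gb$ minimize $\sum_i\FGW_\alpha(\cdot,\G_i)$ among the graphs with prescribed node weights $\sigma$. Let $B$ be a set of $pN>0$ indices. For $i\in B$, let $\HH_i$ be any graph with $\delta(\G_i,\HH_i)\le\eta$ and $\delta(\Gb,\HH_i)\le R$. Then
\[
\Big\|\frac1{|B|}\sum_{i\in B}\big(\Phi(\HH_i)-\Phi_i\big)\Big\|\le\eta+2\sqrt{R\eta/p}.
\]
\end{thm}
Taking all $\HH_i$ equal gives a consequence for clustering. Suppose a cluster contains a fraction $p$ of the data, has $\delta$-diameter at most $\eta$, and lies within distance $R$ of the reference. Then each of its members is embedded within $\eta+2\sqrt{R\eta/p}$ of the cluster's mean embedding, however large $N$ is.

\subsection{Implementation Details}
All upper bounds refer to exactly optimal plans. For a given tree, the reference of Theorem \ref{thm:main} is built from the $N-1$ optimal plans along the edges. The trees in the second and third claims are chosen with knowledge of all the $\delta_{ij}$, so those claims describe attainable accuracy and do not by themselves save computation. The reference is tailored to the data set. Its structure matrix is symmetric with real entries, which may have either sign and very different magnitudes.

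\section{Sharpness Results}
We test the bounds on two explicit data sets, with $0<\alpha<1$ and $d=2$.

\subsection{Data sets}
For $x\in\R^2$, let $\mathcal E(x)$ be a single edge with uniform weights, its adjacency matrix as structure, and features $\pm x/\sqrt{1-\alpha}$. The feature cost between two such graphs is linear in the plan, and both bijections have zero structure cost. Hence
\begin{equation}\label{eq:edge}
\FGW_\alpha(\mathcal E(x),\mathcal E(y))=\min\{|x-y|^2,|x+y|^2\}.
\end{equation}

\textbf{LOOP:} Let $M\ge4$, $b=\alpha/4$, $a=b/M^4$ and $\mathbf n_j=(\cos\frac{\pi j}M,\sin\frac{\pi j}M)$. Take $\G_j=\mathcal E(\sqrt a\,\mathbf n_j)$ for $1\le j\le M$. Add a one-node graph $\G_0$ with feature $0$ and structure matrix $(1/2)$, so that $N=M+1$. No two $\mathbf n_j$ are parallel, and this data set is in general position.

\textbf{FORK:} Let $N\ge3$, $n=N-2$ and $0<h<1$. Take $\G_j=\mathcal E(x_j)$ with $x_1=(h,\sqrt{nh})$, $x_2=(h,-\sqrt{nh})$ and $x_3=\dots=x_N=(1,0)$. For $N=3$ this data set is also in general position.

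\subsection{Results}
\textbf{Arbitrary references:} The orders in Theorem \ref{thm:main} cannot be improved.

\begin{thm}\label{thm:lower}
On LOOP, take any reference and any plans, optimal or not. Suppose that $L_{ij}\ge cF_{ij}$ for all pairs, with $c>0$. Then for every divisor $k$ of $M$ with $4k\le M$, at least $k^2$ pairs satisfy
\[
L_{ij}>c\,\frac{M^2}{5(2k-1)^2}\,F_{ij}.
\]
\end{thm}
For $k=1$, the largest ratio $L_{ij}/F_{ij}$ exceeds $(N-1)^2/5$ times the smallest. For $\varepsilon=k^2/M^2$, more than an $\varepsilon$ fraction of the pairs have ratio above $c/(20\varepsilon)$.

The obstruction is specific to \LFGW. Indeed, $(\text{LOOP},\delta)$ embeds in $\R^3$ with distortion at most $\sqrt2$: place $\G_1,\dots,\G_M$ evenly on a circle of radius $\sqrt a/2$, and $\G_0$ on its axis at distance $\sqrt{a+b}$ from them.

\textbf{Barycenters:} Theorem \ref{thm:bary} is tight for each $N\ge3$, and the barycenter cannot serve as the reference in Theorem \ref{thm:main}.

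\begin{thm}\label{thm:barysharp}
On FORK, with any barycenter as reference, as $h\to0$,
\[
\frac{L_{12}-F_{12}}{2N\min\{r_1,r_2\}\,\delta_{12}}\to1\qquad\text{and}\qquad\frac{L_{12}}{F_{12}}\to\infty .
\]
\end{thm}

\section{CONCLUSION AND FUTURE WORK}
For data in general position, the best reference makes \LFGW{} approximate \FGW{} within a factor $\Theta(N^2)$ in the worst case, and within $\Theta(1/\varepsilon)$ once an $\varepsilon$ fraction of the pairs is discarded. The barycenter has no such relative guarantee, but it satisfies the sharp estimate (\ref{eq:bary}) on every data set.

We do not know whether Theorem \ref{thm:main} survives without general position, or for $\alpha\in\{0,1\}$. The case $\alpha=0$ is classical linear OT, where our construction fails because it relies on edges. It would also be useful to obtain the same guarantee from a well-conditioned reference, built with a nearly linear number of \FGW{} computations.

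\appendix
\section{Appendix}
\subsection{Proof of Lemma \ref{lem:any}}\label{app:any}
\begin{proof}
Glue the plans so that $(\kappa,\tau_i)$ has law $\pi_i$ and $\tau_1,\dots,\tau_N$ are independent given $\kappa$. Put $W_i=\G_i^{\tau_i}-\Phi_i^\kappa$. Then $\|W_i\|^2=v_i$, and $W_i$ is orthogonal to every $Y^\kappa$. The $W_i$ are also mutually orthogonal. Indeed, for independent $\omega,\omega'$, given $\kappa\omega$ and $\kappa\omega'$, their values are independent across $i$ and have mean zero. Therefore
\[
F_{ij}\le\|\G_i^{\tau_i}-\G_j^{\tau_j}\|^2=L_{ij}+v_i+v_j\qquad(i\ne j).
\]
By (\ref{eq:pyth}), $\|\Phi_i-\Gb\|\le r_i$ and $v_i\le r_i^2$. Hence $L_{ij}\le(r_i+r_j)^2$, while $F_{ij}\ge(r_i-r_j)^2$ by the triangle inequality. This proves the first claim and the bound $2r_i^2+2r_j^2$.

Let $K_i$ be the constant graph given by the mean feature and the mean structure entry of $\G_i$, and let $s_i=\|\G_i-K_i\|$. Taking $Y=K_i$ in (\ref{eq:pyth}) gives $v_i\le s_i^2$ and $\|\Phi_i-K_i\|\le s_i$. Both $\G_i-K_i$ and $\Phi_i-K_i$ are orthogonal to constant graphs, so
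\[
L_{ij}\le\|K_i-K_j\|^2+(s_i+s_j)^2,\qquad F_{ij}\ge\|K_i-K_j\|^2+(s_i-s_j)^2 .
\]
Thus $|L_{ij}-F_{ij}|\le2s_i^2+2s_j^2$. A variance is half the mean squared difference of two independent copies, so $2s_i^2\le\diam_\alpha(\G_i)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:real}}
\begin{proof}
We first ignore the mass constraints and assemble the reference from gadgets, as is done for valued constraint problems \cite{vcsp}. A \emph{score} on a finite set $U$ consists of vectors $\zeta_u\in\R^d$ and numbers $\xi_{uu'}$, one for each unordered pair of distinct elements. Its value on a map $f:U\to V_j$ is
\[
S_j(f)=\sum_u\langle\zeta_u,\X_j(fu)\rangle+\sum_{\{u,u'\}}\xi_{uu'}\A_j(fu,fu').
\]
A family $\tau=(\tau_j:U\to V_j)_{j\le N}$ is \emph{forced} if, for a single score, each $\tau_j$ is the unique maximizer of $S_j$.

Forced families can be extended. For $x\in V_j$ put
\[
q_j(x)=\big(\X_j(x),(\A_j(x,\tau_ju))_{u\in U}\big)\in\R^d\times\R^U .
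\]
Suppose that $w=(w_0,(w_u)_u)$ is such that each $\langle w,q_j(\cdot)\rangle$ has a unique maximizer $t_j$. Add a node $u^*$ with $\zeta_{u^*}=w_0$ and $\xi_{u^*u}=w_u$, and multiply the old score by a large constant. Every maximizer for $\G_j$ then agrees with $\tau_j$ on $U$, and therefore sends $u^*$ to $t_j$. The extended family is forced. We call this \emph{adding the node $w$}.

We also need the following property of an admissible matrix $\A$ on $V$.
\begin{quote}
(P) For each $a\in V$ there is $c^a\in\R^V$, with entries summing to zero, such that $\A c^a$ has its unique largest entry at $a$.
\end{quote}
Write $e_a$ for the standard basis vectors. In case (b), solve $\A c+\lambda\mathbf 1=e_a$, $\mathbf 1^\top c=0$. In case (a), if $a$ has a neighbour, let $c^a$ be the uniform distribution on its neighbours minus the uniform distribution on the remaining nodes. Then $(\A c^a)(x)\le1$, with equality exactly when rows $x$ and $a$ agree. If $a$ is isolated, it is the only isolated node, and $c^a=|V|e_a-\mathbf 1$ makes $\A c^a$ the negative of the degree vector. Note that (P) implies that the rows of $\A$ are distinct.

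\medskip\noindent\emph{Step 1: a forced family of surjections.}
Let $U$ consist of one extra node and a disjoint copy of $V_i$ for each graph of type (a). Put $\xi_{xy}=2\A_i(x,y)-1$ within the $i$th copy, and set all other coefficients to zero. The score splits over the copies. On the $i$th copy, the identity maximizes every term of $S_i$. So every maximizer $f$ of $S_i$ satisfies $\A_i(fx,fy)=\A_i(x,y)$ for all $x,y$ in that copy. As the rows are distinct, $f$ is injective there, hence onto $V_i$.

Now take $\zeta$ small and outside finitely many hyperplanes. Since the features are distinct, every $S_j$ then has a unique maximizer, which is one of its former maximizers. This gives a forced family.

Suppose that $\G_i$ has type (b) and $P=\tau_i(U)\ne V_i$. For $x\notin P$, the point $q_i(x)$ lies outside the convex hull of $q_i(P)$. So for a nonempty open set of $w$, no maximizer of $\langle w,q_i(\cdot)\rangle$ lies in $P$. Every $q_j$ is injective, so some such $w$ has no ties in any graph. Adding this node enlarges the image of $\tau_i$. By repetition we reach a forced family on a set $U_0$, with $|U_0|\le Nm+1$, in which every $\tau_j$ is onto.

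\medskip\noindent\emph{Step 2: acting on one graph at a time.}
In this step the $q_j$ are those defined by $U_0$, and vectors $w$ are padded with zeros on nodes added later. A \emph{wall} of $\G_j$ is a hyperplane $(q_j(x)-q_j(y))^\perp$ with $x\ne y$.

Different graphs share no wall. To see this, suppose that $q_i(x)-q_i(y)=\lambda(q_j(x')-q_j(y'))$ with $i\ne j$, $x\ne y$ and $x'\ne y'$. Since $\tau_i$ is onto and the rows of $\A_i$ are distinct, some $U_0$-coordinate on the left is nonzero. Hence $\lambda$ is one of the ratios in Definition \ref{def:gp}, and the feature coordinates contradict general position.

Fix $i$ and $a,b\in V_i$. By (P) and surjectivity, there are $w^0$ and $w^1$ whose unique maximizers in $\G_i$ are $a$ and $b$, respectively. Two distinct walls meet in codimension two. So after a small perturbation, $w^0$ and $w^1$ lie on no wall, and no point of the segment between them lies on two distinct walls.

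Along this segment the maximizer in $\G_i$ changes at most $m-1$ times, since it follows the upper envelope of at most $m$ affine functions. Each change happens on a wall of $\G_i$, and thus on no wall of another graph. For each change, add two nodes $u^-$ and $u^+$, given by points of the segment just before and just after it. Then $\tau_ju^-=\tau_ju^+$ for all $j\ne i$. Summing over the changes gives
\[
\sum\big(e_{\tau_ju^+}-e_{\tau_ju^-}\big)=\begin{cases}e_b-e_a,&j=i,\\0,&j\ne i.\end{cases}
\]
Do this for every $i$, one fixed $a\in V_i$ and all other $b\in V_i$. We obtain a forced family on a set $U_1$ of size $O(Nm^2)$. The vectors $e_b-e_a$ span the zero-sum vectors on $V_i$. So for any zero-sum vectors $c_j\in\R^{V_j}$ there is a single $w\in\R^{U_1}$ with
\begin{equation}\label{eq:control}
\sum_{u\in U_1}w_u\A_j(x,\tau_ju)=(\A_jc_j)(x)\qquad\text{for all $j$ and all $x\in V_j$.}
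\end{equation}

\medskip\noindent\emph{Step 3: the reference.}
Regard $\tau$ as a map into $V_1\times\dots\times V_N$, and put $S_0=\tau(U_1)$. Let $\gamma$ be as in the statement. For each $t=(t_1,\dots,t_N)\in\operatorname{supp}\gamma$, apply (\ref{eq:control}) with the vectors $c_j=c^{t_j}$ from (P), and add the node $(0,w)$. This node is mapped to $t$. We end with a forced family on a set $U$ with $\tau(U)=\operatorname{supp}\gamma$. Let $(\zeta,\xi)$ be its score, and define $\Gb$ on $U$ by
\[
\sigma_u=\frac{\gamma(\tau u)}{|\tau^{-1}(\tau u)|},\qquad\mathbf Z(u)=\frac{\zeta_u}{(1-\alpha)\sigma_u},\qquad\mathbf C(u,u')=\frac{\xi_{uu'}}{2\alpha\sigma_u\sigma_{u'}}\quad(u\ne u'),\qquad\mathbf C(u,u)=0 .
\]
Under $\sigma$, the map $\tau$ has law $\gamma$. In particular, each $\tau_j$ induces a plan from $\Gb$ to $\G_j$.

Let $\pi$ be any plan from $\Gb$ to $\G_j$. By (\ref{eq:pyth}), its cost is $\|\Gb\|^2+\|\G_j\|^2-2\langle\Gb,\Phi_\pi(\G_j)\rangle$. Let $f:U\to V_j$ be a random map whose values $fu$ are independent with laws $\pi_{u,\cdot}/\sigma_u$. Because $\mathbf C$ has zero diagonal,
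\[
\langle\Gb,\Phi_\pi(\G_j)\rangle=\mathbb E\,S_j(f)\le S_j(\tau_j).
\]
Equality holds exactly when $f=\tau_j$ almost surely. So the plan induced by $\tau_j$ is the unique optimal plan.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Choose an optimal plan for each edge of $T$. By gluing along the tree, there are joint couplings that have these plans as pair marginals. They form a polytope defined by nonnegativity and at most $(N-1)m^2$ equations. Let $\gamma_T$ be a vertex, so that its support has at most $(N-1)m^2$ points. By the triangle inequality for $\|\cdot\|$, the $(i,j)$ marginal of $\gamma_T$ has cost at most $\delta_T(i,j)^2$.

Next, put a small positive mass on each tuple of $S_0$, and couple what is left of the $\mu_i$ by a vertex of the corresponding polytope, which uses at most $Nm$ tuples. This gives a joint coupling $\gamma_0$ whose support contains $S_0$ and has size $O(Nm^2)$.

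Let $\gamma=(1-t)\gamma_T+t\gamma_0$. Costs are continuous in $t$. Also $\delta_{ij}>0$ for $i\ne j$, because the features are distinct and $\alpha<1$. So for small $t>0$, every $(i,j)$ marginal of $\gamma$ has cost at most $(1+\eta)\delta_T(i,j)^2$.

Apply Lemma \ref{lem:real} to $\gamma$. The optimal plans are induced by maps, so $\Phi_i=\G_i^{\tau_i}$. Hence $L_{ij}$ is the cost of the $(i,j)$ marginal of $\gamma$. This gives $L_{ij}\ge F_{ij}$ and the first claim.

For the second claim, take a minimum spanning tree for the weights $\delta_{ij}$. Every edge on its path from $i$ to $j$ has weight at most $\delta_{ij}$, so $\delta_T(i,j)\le(N-1)\delta_{ij}$.

For the third claim, apply the theorem quoted in Section 2.3 to the complete graph with weights $\delta_{ij}$. Its graph distance is $\delta$ itself. The first claim with $\eta=1$ then gives $C_0=2C_1^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bary}}\label{app:bary}
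\begin{proof}
We first recall the multi-marginal description of barycenters (compare \cite{multi}). For a joint coupling $\gamma$ with coordinates $\tau_i$, let
\[
\mathcal M_\gamma=\frac1N\sum_i\G_i^{\tau_i},\qquad J(\gamma)=\sum_i\|\G_i^{\tau_i}-\mathcal M_\gamma\|^2 .
\]
Then $\sum_i\FGW_\alpha(\mathcal M_\gamma,\G_i)\le J(\gamma)$. Conversely, for any reference, the gluing of Section \ref{app:any} gives a $\gamma$ with
\[
\sum_ir_i^2=J(\gamma)+N\|\mathcal M_\gamma-\Gb^\kappa\|^2 .
\]
Since $J$ attains its minimum, barycenters exist. If $\Gb$ is one, then this $\gamma$ minimizes $J$ and $\mathcal M_\gamma=\Gb^\kappa$. Taking orthogonal components gives $\Gb=\frac1N\sum_i\Phi_i$ and $\sum_iW_i=0$. The $W_i$ are mutually orthogonal, so they all vanish. Consequently $\delta(\Phi_i,\G_i)=0$, $\|\Phi_i-\Gb\|=r_i$ and $L_{ij}=\|\G_i^{\tau_i}-\G_j^{\tau_j}\|^2\ge F_{ij}$.

Fix $i$, put $t=1/(N-1)$, and consider the leave-one-out mean
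\[
Y=t\sum_{l\ne i}\Phi_l=\Gb+t(\Gb-\Phi_i).
\]
We claim that $\delta(Y,\G_i)=\|Y-\Phi_i\|=(1+t)r_i$. Let $(\kappa',\tau')$ be optimal between $Y$ and $\G_i$, and put $Q=\sum_{l\ne i}\|\Phi_l-Y\|^2$. The $N$ graphs $\G_i^{\tau'}$ and $\Phi_l^{\kappa'}$ ($l\ne i$) have total squared distance
\[
Q+\tfrac{N-1}N\,\delta(Y,\G_i)^2
\]
to their mean. That mean competes in the barycenter problem. So this quantity is at least $\sum_lr_l^2=Q+\frac{N-1}N\|Y-\Phi_i\|^2$, and $\delta(Y,\G_i)\ge\|Y-\Phi_i\|$. The reverse inequality follows from $\delta(\Phi_i,\G_i)=0$.

By the claim and the triangle inequality,
\[
\big((1+t)r_i-\delta_{ij}\big)^2\le\delta(Y,\G_j)^2\le\|Y-\Phi_j\|^2=r_j^2+t^2r_i^2+t\big(r_i^2+r_j^2-L_{ij}\big).
\]
Rearranging gives $tL_{ij}\le(1+t)(r_j^2-r_i^2+2r_i\delta_{ij})-\delta_{ij}^2$. Since $(1+t)/t=N$ and $1/t=N-1$,
\[
L_{ij}-F_{ij}\le N\big(r_j^2-(r_i-\delta_{ij})^2\big)=N(\delta_{ij}+r_j-r_i)(r_i+r_j-\delta_{ij}).
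\]
Label the pair so that $r_i\ge r_j$ to obtain the middle bound of (\ref{eq:bary}). The last bound follows from $0\le r_i+r_j-\delta_{ij}\le2\min\{r_i,r_j\}$.

Finally, $\Gb=\frac1N\sum_i\Phi_i$ gives $\sum_{i<j}L_{ij}=N\sum_ir_i^2$. Each $\G_k$ competes in the barycenter problem, so $\sum_ir_i^2\le\sum_iF_{ik}$. Summing over $k$ gives $\frac N2\sum_ir_i^2\le\sum_{i<j}F_{ij}$, and the total bound follows by subtraction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fixed}}
\begin{proof}
Take any plans $\pi_i'$ from $\Gb$ to $\G_i$, with costs $c_i'$ and projections $\Phi_i'$, and let $Y=\frac1N\sum_i\Phi_i'$. By (\ref{eq:pyth}), the same plans used from $Y$ have total cost $\sum_ic_i'-N\|Y-\Gb\|^2$. The minimality of $\Gb$ therefore gives
\[
N\|Y-\Gb\|^2\le\sum_i(c_i'-r_i^2).
\]
The choice $\pi_i'=\pi_i$ shows that $\Gb=\frac1N\sum_i\Phi_i$. Hence, for all plans,
\begin{equation}\label{eq:growth}
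\frac1N\Big\|\sum_i(\Phi_i'-\Phi_i)\Big\|^2\le\sum_i(c_i'-r_i^2).
\end{equation}

For $i\notin B$ keep $\pi_i'=\pi_i$. For $i\in B$, obtain $\pi_i'$ by gluing the plan that defines $\Phi(\HH_i)$ with an optimal plan from $\HH_i$ to $\G_i$. Put $R_i=\delta(\Gb,\HH_i)$ and $\eta_i=\delta(\HH_i,\G_i)$. Orthogonal projections are contractions, so $\|\Phi_i'-\Phi(\HH_i)\|\le\eta_i$. The triangle inequality gives
\[
c_i'-r_i^2\le(R_i+\eta_i)^2-(R_i-\eta_i)^2\le4R\eta .
\]
By (\ref{eq:growth}), the average of $\Phi_i'-\Phi_i$ over $B$ has norm at most $2\sqrt{R\eta/p}$. Replacing each $\Phi_i'$ by $\Phi(\HH_i)$ changes this average by at most $\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
For $j\ge1$, name the nodes of $\G_j$ by their signs $s=\pm1$, so that $\A_j(s,s')=(1-ss')/2$. Let $f_j\in L^2(\sigma)$ be the conditional mean of $s$ given the reference node, and let $t_j=\|f_j\|\le1$. Then $\Phi_j$ has features $\sqrt{a/(1-\alpha)}\,f_j\mathbf n_j$ and structure $(1-f_j\otimes f_j)/2$. With (\ref{eq:edge}), this gives, for distinct $i,j\ge1$,
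\begin{align*}
F_{0j}&=a+b,\qquad L_{0j}=at_j^2+bt_j^4,\qquad F_{ij}=2a\big(1-|\langle\mathbf n_i,\mathbf n_j\rangle|\big)>0,\\
L_{ij}&=a\big(t_i^2+t_j^2-2\langle f_i,f_j\rangle\langle\mathbf n_i,\mathbf n_j\rangle\big)+b\big(t_i^4+t_j^4-2\langle f_i,f_j\rangle^2\big).
\end{align*}
Both terms of $L_{ij}$ are nonnegative. From $L_{0j}\ge cF_{0j}$ and $t_j\le1$ we get $t_j^2\ge c$.

Put $D=M^2/(5(2k-1)^2)\le M^2/5$. Split $\{1,\dots,M\}$ into $q=M/k\ge4$ consecutive blocks of length $k$, and choose indices $j_1<\dots<j_q$, one from each block. Set $j_{q+1}=j_1$, and call the pairs $(j_l,j_{l+1})$ \emph{links}. We show that some link has $L_{ij}>cDF_{ij}$. Suppose that none does.

For a link $(i,j)$, the first term of $L_{ij}$ is at least $\frac12(t_i^2+t_j^2)F_{ij}$. So $t_j^2\le2cD$ for every chosen index. Using $L_{0j}\ge cF_{0j}$ again, together with $a=b/M^4$,
\[
bt_j^4\ge cb-2acD\ge cb/2 .
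\]
For a link $(i,j)$, let $\theta\in[0,\pi/2]$ be the angle between the lines $\R f_i$ and $\R f_j$. The second term of $L_{ij}$ is at least $2bt_i^2t_j^2\sin^2\theta\ge bc\sin^2\theta$. Since $L_{ij}\le cDF_{ij}\le2acD$, we get $\sin^2\theta\le2D/M^4<1/M^2$, and so $\theta<\pi/(2M)$.

Choose signs $s_1=1,s_2,\dots,s_{q+1}$ so that consecutive vectors $s_lf_{j_l}$ form acute angles. These angles add up to less than $\pi/2$, so $s_{q+1}=1$. In other words, the product of $\langle f_i,f_j\rangle$ over the links is positive.

On the other hand, each link spans a cyclic gap $g\le2k-1<M/2$. The product $\langle\mathbf n_i,\mathbf n_j\rangle$ equals $\cos(\pi g/M)>0$ on the first $q-1$ links and $-\cos(\pi g/M)$ on the last. So some link has $\langle f_i,f_j\rangle\langle\mathbf n_i,\mathbf n_j\rangle<0$. For this link,
\[
L_{ij}\ge a(t_i^2+t_j^2)\ge2ac,\qquad F_{ij}=2a\Big(1-\cos\frac{\pi g}M\Big)\le\frac{a\pi^2(2k-1)^2}{M^2}<\frac{2a}D .
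\]
This contradicts our supposition.

Thus each of the $k^q$ choices of indices contains a pair with $L_{ij}>cDF_{ij}$. A given pair occurs in at most $k^{q-2}$ choices, so there are at least $k^2$ such pairs.
\end{proof}

\subsection{Proof of Theorem \ref{thm:barysharp}}
\begin{proof}
A joint coupling of FORK is a law of signs $(s_1,\dots,s_N)$ with uniform marginals. The feature part of the functional $J$ from Section \ref{app:bary} is
\[
\sum_j|x_j|^2-\frac1N\,\mathbb E\Big|\sum_js_jx_j\Big|^2 .
\]
If $s_1=s_2$, then $|\sum_js_jx_j|^2\le(n+2h)^2$, with equality only when all signs agree. If $s_1\ne s_2$, then $|\sum_js_jx_j|^2\le n^2+4nh<(n+2h)^2$. The structure part of $J$ vanishes when all signs agree. So the unique minimizer of $J$ makes all signs equal.

By Section \ref{app:bary}, every barycenter therefore gives
\[
L_{12}=|x_1-x_2|^2=4nh,\qquad r_1=r_2=\Big|x_1-\frac1N\sum_jx_j\Big|\to\frac nN .
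\]
By (\ref{eq:edge}), $\delta_{12}=2h$. Thus $L_{12}-F_{12}=4nh-4h^2$ and $2Nr_1\delta_{12}=(4n+o(1))h$, while $L_{12}/F_{12}=n/h$.
\end{proof}
\end{document}
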